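# Real Equiangular Tight Frames and Mutually Unbiased Bases That Recover $m^{1-o(1)}$-Sparse Signals via $\ell_1$-Minimization

Claude

*Autonomous unpublished manuscript*

The mutual incoherence condition certifies recovery from $m$ measurements only up to sparsity of order $\sqrt m$. We prove that real matrices of exactly minimal coherence can nevertheless recover almost linearly many coefficients. For every $n=4^j$ there is a real equiangular tight frame of $n$ vectors in dimension $m=(n+\sqrt n)/2$ with the restricted isometry property of order $m\exp(-C\sqrt{\log m})$. In the regime $m\ll n$, there are unions of $R$ real mutually unbiased bases with this property of order $m\exp(-C\sqrt{\log m\log R})$. Error bounds follow for $\ell_1$-minimization under the $\ell_2$ constraint and for the Dantzig selector. We also show that a published noiseless error bound for arbitrary signals is false in general, but holds for our frames up to a factor $m^{o(1)}$.

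## 1. Introduction

A signal $w\in\mathbb R^n$ is to be estimated from

$$y=Aw+z, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has unit columns $A_i$, $m<n$, and $z$ is noise. The two standard estimators are

$$(P_1)\qquad \widehat w\in\arg\min_x\{\|x\|_1:\|Ax-y\|_2\le\varepsilon\} \tag{2}$$

and the Dantzig selector of Candès and Tao [1],

$$(P_2)\qquad \widehat w\in\arg\min_x\{\|x\|_1:\|A^{\mathsf T}(Ax-y)\|_\infty\le\varepsilon\}. \tag{3}$$

Their classical analysis uses the coherence

$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|. \tag{4}$$

Donoho and Huo [2] proved that, for a union of two orthonormal bases, every $k$-sparse signal is recovered from noiseless data if

$$k<\frac12\Big(\frac1\mu+1\Big). \tag{5}$$

The same condition suffices for general matrices [3]. Cai, Wang and Xu [4] showed that it also gives stable recovery, and that it is sharp.

Condition (5) suggests making $\mu$ as small as possible. Welch's bound [5] is

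$$\mu\ge\sqrt{\frac{n-m}{m(n-1)}}, \tag{6}$$

and the matrices attaining it are the *equiangular tight frames* (ETFs). Among unions of orthonormal bases the minimum is $m^{-1/2}$, attained by *mutually unbiased bases*. In both cases (5) stops at $k\approx\sqrt m$, which is known as the square-root bottleneck.

Random matrices have larger coherence, but they reach $k\approx m/\log(en/m)$. The reason is that their restricted isometry constants

$$\delta_k(A)=\max\{\,|\,\|Ax\|_2^2-1|:\ x\text{ is $k$-sparse},\ \|x\|_2=1\} \tag{7}$$

remain small [6].

It is natural to ask whether one matrix can have both properties. Many cannot: a Steiner ETF, for example, has $O(\sqrt m)$ linearly dependent columns [7]. Bandeira, Fickus, Mixon and Wong [8] proposed ETFs as candidates for restricted isometry. They studied the real case through strongly regular graphs and conjectured that the Paley ETF behaves like a random matrix. There is a conditional result [9], but even passing the bottleneck remains a conjecture for that frame [10, Conjecture 29]. Whether *any* ETF rivals random matrices is called a fundamental open problem in [11].

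The explicit matrices of Bourgain et al. [12], whose columns are drawn from complex mutually unbiased bases, reach $k=m^{1/2+\epsilon_0}$ for a small $\epsilon_0>0$. Those of Kümmerle and Mixon [13] reach $m^{2/3-o(1)}$. Neither family is equiangular.

Our starting point is a claim of Wang and Su [14, Theorem 5]. It says that, under (5) and without noise, every signal satisfies

$$\|\widehat w-w\|_2\le\frac{2\mu\sqrt{2k}}{1-(2k-1)\mu}\,\|w_{-\max(k)}\|_1 , \tag{8}$$

where $w_{-\max(k)}$ is $w$ with its $k$ largest entries removed. When $k=1$ and $\mu\approx m^{-1/2}$, this would give every minimally coherent matrix the error bound of a Gaussian matrix. We show that (8) is false. The question it leaves is whether some real matrix of minimal coherence behaves nearly that well.

In this paper we prove that the answer is yes. We construct real ETFs with $\delta_k\to0$ for all

$$k\le m\exp\big(-C\sqrt{\log m}\big), \tag{9}$$

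which gives the optimal exponent of $m$. We also construct unions of real mutually unbiased bases that reach $k=m^{1-o(1)}$ for any redundancy $n/m=m^{o(1)}$.

The difficulty is that these objects are discrete, so they cannot be obtained by perturbing a random matrix. Instead we enlarge a Hadamard matrix repeatedly by an exact operation that contains random choices. Each enlargement multiplies the order by $d=e^{\Theta(\sqrt{\log m})}$, but reduces the admissible fraction of nonzero entries only by a constant factor.

Several ingredients are known.

- The operation is a variant of the product-basis construction of McNulty and Weigert [15].
- The device that keeps the diagonal constant goes back to Goethals and Seidel [16].
- Indyk [17] used unbiased bases recursively to spread the mass of a vector.
- Our uniform estimate adapts the chaining argument of Rudelson and Vershynin [18].

The new step is Proposition 2, which allows the operation to be iterated with a constant loss at each stage.

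Section 2 fixes notation and proves two inequalities. Section 3 states the existence theorems and their consequences for sparse signals. Section 4 treats arbitrary signals, and Section 5 contains the remaining proofs.

## 2. Preliminaries

Logarithms are natural, and $C,C_0,C_1$ denote absolute constants. The value of $C$ may change between occurrences. We write $\|M\|$ for the operator norm and $x_{\max(k)}=x-x_{-\max(k)}$. Each entry of $x_{-\max(k)}$ is at most $\|x_{\max(k)}\|_1/k$ in modulus, so, as in [14, Proposition 1],

$$\|x_{-\max(k)}\|_2^2\le\frac{\|x_{\max(k)}\|_1\,\|x_{-\max(k)}\|_1}{k}. \tag{10}$$

A real $N\times N$ matrix is *flat* if it is orthogonal and all its entries are $\pm N^{-1/2}$. Thus flat matrices are normalized Hadamard matrices. We identify an orthonormal basis with the orthogonal matrix of its vectors. Bases are mutually unbiased if $B^{\mathsf T}B'$ is flat for any two of them.

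Let $\|M\|_{(k)}$ be the largest norm of a submatrix of $M$ with at most $k$ rows and at most $k$ columns. We control it through a penalized version. A *weight* is a diagonal matrix with entries in $[0,1]$. For $\tau>0$ put

$$F_\tau(M)=\max_{D_1,D_2\text{ weights}}\big\{\|D_1MD_2\|^2-\tau\operatorname{tr}D_1^4-\tau\operatorname{tr}D_2^4\big\}. \tag{11}$$

Clearly $F_\tau(M)\ge0$. For orthogonal $M$,

$$\|M\|_{(k)}^2\le F_\tau(M)+2\tau k,\qquad F_\tau(M)=0\quad\text{if }\tau\ge\tfrac12 . \tag{12}$$

The first relation follows by taking weights with entries $0$ and $1$. The second follows from $\|D_1\|^2\|D_2\|^2\le\frac12(\operatorname{tr}D_1^4+\operatorname{tr}D_2^4)$.

Our first inequality tensorizes a known uncertainty relation for unbiased bases; see, for example, [19].

**Proposition 1.** *Let $\mathcal B$ and $\mathcal B'$ each consist of $L\le q$ mutually unbiased bases of $\mathbb R^q$. Let $B\in\mathcal B$ and $B'\in\mathcal B'$ be independent and uniformly distributed. Then, for all $u\in\mathbb R^q\otimes\mathbb R^q$,*

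$$\mathbb E\|(B\otimes B')^{\mathsf T}u\|_4^4\le\frac4{L^2}\|u\|_2^4. \tag{13}$$

*Proof.* For each basis, consider the space of traceless matrices that are diagonal in it. For unbiased bases these spaces are orthogonal in the trace inner product. If $x$ is a unit vector, the projection of $xx^{\mathsf T}$ onto the space of $B$ has squared norm $\|B^{\mathsf T}x\|_4^4-1/q$. Bessel's inequality therefore gives $\mathbb E\|B^{\mathsf T}x\|_4^4\le(1+L/q)/L\le2/L$, and the same holds for $B'$.

Write $u=\sum_ju_j\otimes e_j$ and average first over $B'$. The left side of (13) is then at most

$$\frac2L\,\mathbb E\sum_i\Big(\sum_j(B^{\mathsf T}u_j)_i^2\Big)^2
=\frac2L\sum_{j,l}\mathbb E\sum_i(B^{\mathsf T}u_j)_i^2(B^{\mathsf T}u_l)_i^2
\le\frac4{L^2}\sum_{j,l}\|u_j\|_2^2\|u_l\|_2^2,$$

by the Cauchy–Schwarz inequality. □

The second inequality is the main tool. Vectors in $\mathbb R^N\otimes\mathbb R^d$ are written in blocks, $v=(v_c)_{c\le N}$ with $v_c\in\mathbb R^d$.

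**Proposition 2.** *Let $N,d\ge2$ and $0<\theta\le1$. Let $M$ be flat of order $N$, and let $S$ be orthogonal of order $d$. Let $\mathcal U=\operatorname{diag}(U_1,\dots,U_N)$ have independent orthogonal $d\times d$ blocks, each taking finitely many values and satisfying*

$$\mathbb E\|U_c^{\mathsf T}u\|_4^4\le\theta\|u\|_2^4\qquad(u\in\mathbb R^d). \tag{14}$$

*Let $\mathcal V$ satisfy the same assumptions. It may depend on $\mathcal U$, or be equal to it. Then $M'=\mathcal U^{\mathsf T}(M\otimes S)\mathcal V$ satisfies, for every $\tau>0$,*

$$\mathbb EF_\tau(M')\le F_{\tau/\theta}(M)+C_0\sqrt d\,(N\tau)^{-1/4}\log^2(Nd). \tag{15}$$

*Proof.* Put $\tau'=\tau/\theta$, $\Lambda=\log(Nd)$ and $\alpha=\sqrt d\,(N\tau)^{-1/4}$.

*Step 1: one block.* Define

$$h_\tau(x)=\max_{0\le p\le1}(p^2x^2-\tau p^4)=
\begin{cases}x^4/(4\tau),&x^2\le2\tau,\\ x^2-\tau,&x^2>2\tau.\end{cases} \tag{16}$$

As a function of $x^2$, this is $1$-Lipschitz. Moreover,

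$$h_\tau(x)=\min_{0\le r\le1}\Big\{(1-r)x^2+\frac{r^2x^4}{4\tau}\Big\}, \tag{17}$$

with the minimum attained at $r=\min(1,2\tau/x^2)$.

Let $\psi_c(u)=\sum_{i\le d}h_\tau((U_c^{\mathsf T}u)_i)$. Apply (17) to all coordinates with a common $r$, use (14), and then minimize over $r$. This gives

$$\mathbb E\psi_c(u)\le h_{\tau'}(\|u\|_2). \tag{18}$$

The Lipschitz property and the Cauchy–Schwarz inequality give

$$|\psi_c(u)-\psi_c(u')|\le(\|u\|_2+\|u'\|_2)\|u-u'\|_2. \tag{19}$$

*Step 2: a uniform estimate.* Let

$$\mathcal Y=\{x\in\mathbb R^{Nd}:\|x\|_2\le1,\ \|x\|_1\le\alpha\sqrt N\},\qquad v(x)=(M\otimes I)x,$$

and set

$$\Delta=\sup_{x\in\mathcal Y}\sum_{c\le N}\big[\psi_c(v_c(x))-h_{\tau'}(\|v_c(x)\|_2)\big].$$

We claim that

$$\mathbb E\Delta\le C\alpha\Lambda^2. \tag{20}$$

By (18) and symmetrization [20],

$$\mathbb E\Delta\le2\,\mathbb E\sup_{x\in\mathcal Y}\sum_c\epsilon_c\psi_c(v_c(x)),$$

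where the $\epsilon_c$ are independent random signs. Introduce the norm $\|x\|_X=\max_c\|v_c(x)\|_2$. Since $M$ is orthogonal, (19) shows that for $x,x'\in\mathcal Y$,

$$\Big(\sum_c|\psi_c(v_c(x))-\psi_c(v_c(x'))|^2\Big)^{1/2}\le2\|x-x'\|_X .$$

Since $M$ is flat, $\|x\|_X\le N^{-1/2}\|x\|_1\le\alpha$ on $\mathcal Y$. The process vanishes at $0\in\mathcal Y$. Dudley's inequality [20], applied conditionally on $\mathcal U$, therefore gives

$$\mathbb E\Delta\le C\int_0^\alpha\sqrt{\log\mathcal N(s)}\,ds, \tag{21}$$

where $\mathcal N(s)$ is the least number of $X$-balls of radius $s$ that cover $\mathcal Y$.

We bound $\mathcal N(s)$ by Maurey's method. Each $x\in\mathcal Y$ is the mean of a random vector $Z$ with values in $\{0,\pm\alpha\sqrt N e_i:i\le Nd\}$. Every such value has $\|v_c(Z)\|_2\le\alpha$ for all $c$.

Let $\bar Z$ be the average of $\ell$ independent copies of $Z$. The variable $\|v_c(\bar Z)-v_c(x)\|_2$ has mean at most $\alpha/\sqrt\ell$, and changing one copy changes it by at most $2\alpha/\ell$. By the bounded differences inequality [21], it exceeds $(1+2\sqrt\Lambda)\alpha/\sqrt\ell$ with probability at most $e^{-2\Lambda}<1/N$. Hence some outcome has $\|\bar Z-x\|_X\le3\alpha\sqrt{\Lambda/\ell}$.

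There are at most $(2Nd+1)^\ell$ outcomes. Taking $\ell=\lceil9\alpha^2\Lambda/s^2\rceil$, and also using the usual volume bound, we obtain for $0<s\le\alpha$

$$\log\mathcal N(s)\le\min\Big\{\frac{20\alpha^2\Lambda^2}{s^2},\ Nd\log\frac{3\alpha}s\Big\}. \tag{22}$$

In (21), use the first bound for $s\ge\alpha/(Nd)$ and the second for smaller $s$. This proves (20).

Define $\Delta'$ in the same way, with $M^{\mathsf T}$ and $\mathcal V$ in place of $M$ and $\mathcal U$. It also satisfies (20).

*Step 3: the two sides.* We first note a criterion for membership in $\mathcal Y$. Suppose that $\|x_a\|_2\le p_a\xi_a$ for all $a\le N$, where $0\le p_a\le1$, $\sum_a p_a^4\le1/\tau$ and $\sum_a\xi_a^2\le1$. Then $x\in\mathcal Y$, because

$$\|x\|_1\le\sqrt d\,\Big(\sum_ap_a^2\Big)^{1/2}\le\sqrt d\,(N/\tau)^{1/4}=\alpha\sqrt N. \tag{23}$$

Fix the random matrices, and let $D_1,D_2$ attain $F_\tau(M')$. The maximum is nonnegative and $\|M'\|=1$, so $\operatorname{tr}D_2^4\le1/\tau$. Choose a unit vector $x$ attaining $\|D_1M'D_2\|$, and put

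$$v=(M\otimes S)\mathcal VD_2x .$$

The vector $(I\otimes S)\mathcal VD_2x$ lies in $\mathcal Y$: apply (23) with $p_a$ equal to the largest entry of $D_2$ in block $a$. By (16) and the definition of $\Delta$,

$$\|D_1\mathcal U^{\mathsf T}v\|_2^2-\tau\operatorname{tr}D_1^4\le\sum_c\psi_c(v_c)\le\Delta+\sum_ch_{\tau'}(\|v_c\|_2).$$

By (16) again, the last sum equals $\|(D_1'\otimes I)v\|_2^2-\tau'\operatorname{tr}D_1'^4$ for some $N\times N$ weight $D_1'$. The sum is nonnegative, so $\operatorname{tr}D_1'^4\le1/\tau'\le1/\tau$. We have shown that

$$F_\tau(M')\le\Delta+\|(D_1'M\otimes S)\mathcal VD_2\|^2-\tau'\operatorname{tr}D_1'^4-\tau\operatorname{tr}D_2^4. \tag{24}$$

Now transpose. The operator norm in (24) equals $\|D_2\mathcal V^{\mathsf T}v'\|_2$, where

$$v'=(M^{\mathsf T}\otimes I)(D_1'\otimes S^{\mathsf T})x'$$

for some unit vector $x'$. By (23), $(D_1'\otimes S^{\mathsf T})x'\in\mathcal Y$. The same argument therefore gives an $N\times N$ weight $D_2'$ with

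$$\begin{aligned}
\|D_2\mathcal V^{\mathsf T}v'\|_2^2-\tau\operatorname{tr}D_2^4
&\le\Delta'+\|(D_2'\otimes I)v'\|_2^2-\tau'\operatorname{tr}D_2'^4\\
&\le\Delta'+\|D_1'MD_2'\|^2-\tau'\operatorname{tr}D_2'^4 .
\end{aligned} \tag{25}$$

Together, (24) and (25) give $F_\tau(M')\le F_{\tau'}(M)+\Delta+\Delta'$ for every outcome. Taking expectations and using (20) proves (15). □

## 3. Recovery of $k$-Sparse Signals

We begin with matrices that attain Welch's bound exactly.

**Theorem 3.** *Let $n=4^j$ with $j\ge1$, and let $m=(n+\sqrt n)/2$. There is a real $m\times n$ equiangular tight frame $A$, with $\mu=1/(\sqrt n+1)$, such that*

$$\delta_k(A)\le e^{C\sqrt{\log m}}\Big(\frac km\Big)^{1/10}\qquad(1\le k\le m). \tag{26}$$

The next theorem allows many more columns than rows.

**Theorem 4.** *Let $m=4^j$ with $j\ge1$, and let $2\le R\le m/2$. There are mutually unbiased bases $W_1,\dots,W_R$ of $\mathbb R^m$ such that $A=[W_1\ \cdots\ W_R]$ satisfies*

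$$\delta_k(A)\le e^{C\sqrt{\log m\log R}}\Big(\frac km\Big)^{1/10}\qquad(1\le k\le m). \tag{27}$$

Here $\mu=m^{-1/2}$. This is the least coherence of any union of orthonormal bases, and it is within a factor $\sqrt{R/(R-1)}$ of (6).

To treat both theorems together, put $R=2$ in the case of Theorem 3 and define

$$K=m\exp\big(-C_1\sqrt{\log m\log R}\,\big). \tag{28}$$

The constant $C_1$ is chosen so large that (26) and (27) give $\delta_{2k}(A)\le1/10$ for all $k\le K$.

**Theorem 5.** *Let $A$ be as in Theorem 3 or Theorem 4, and let $w$ in (1) be $k$-sparse with $k\le K$. If $\|z\|_2\le\varepsilon$, every solution of $(P_1)$ satisfies*

$$\|\widehat w-w\|_2\le5\varepsilon.$$

*If $\|A^{\mathsf T}z\|_\infty\le\varepsilon$, every solution of $(P_2)$ satisfies*

$$\|\widehat w-w\|_2\le5\sqrt k\,\varepsilon.$$

*In particular, recovery is exact when $z=0$ and $\varepsilon=0$.*

*Remark 6.* For these matrices, (5) allows only $k=O(\sqrt m)$. In contrast, $K=m^{1-o(1)}$ whenever $R=m^{o(1)}$, and $K=m^{1-C_1\sqrt\gamma}$ when $R=m^\gamma$. No matrix with $m<n$ can identify all $k$-sparse signals once $k>m/2$.

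The case $R=2$ also gives an uncertainty principle for Hadamard matrices. Let $H=W_1^{\mathsf T}W_2$ and $1\le k\le K$, so that $\|H\|_{(k)}\le\delta_{2k}(A)\le1/10$. For a unit vector $x$, split both $x$ and $Hx$ into their $k$ largest entries and the rest. Expanding $\langle Hx,Hx\rangle=1$ and using (10) gives

$$1\le\frac1{10}+\frac{\|x\|_1+\|Hx\|_1}{2\sqrt k}.$$

Hence there are real Hadamard matrices whose normalizations satisfy

$$\|x\|_1+\|Hx\|_1\ge m^{1/2-o(1)}\|x\|_2\qquad(x\in\mathbb R^m). \tag{29}$$

Up to the $o(1)$, this is Kashin's bound for a random orthogonal matrix [22]. For Sylvester's matrix the left side can be as small as $2m^{1/4}\|x\|_2$.

## 4. Recovery of Approximately $k$-Sparse Signals

We first show that coherence alone does not give (8), whatever the method of recovery.

**Proposition 7.** *Let $q=2^j$ with $j\ge1$, and let $m=q^2$. Let $A=[I\ H]$, where $H$ is the normalized Sylvester matrix, so that $\mu=1/q$. There are two signals with the same noiseless measurements such that every estimate $\widehat w$ satisfies, for at least one of them,*

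$$\|\widehat w-w\|_2\ge\sqrt{\mu/2}\;\|w_{-\max(1)}\|_1. \tag{30}$$

*In particular, (8) fails for $k=1$ and $q\ge32$.*

Taking $\varepsilon=0$ also refutes Theorems 6 and 7 of [14]. Their proofs use inequality (37) of that paper, which is derived only for exactly sparse signals.

For our matrices, the coefficient of order $\mu$ claimed in (8) is almost correct.

**Theorem 8.** *Let $A$ be as in Theorem 3 or Theorem 4, let $w\in\mathbb R^n$ be arbitrary, and let $\|z\|_2\le\varepsilon$. For $1\le k\le K$, every solution of $(P_1)$ satisfies*

$$\|\widehat w-w\|_2\le5\varepsilon+\frac{2\|w_{-\max(k)}\|_1}{\sqrt k} \tag{31}$$

*and*

$$\|\widehat w-w\|_2\le5\varepsilon+6\sqrt{m/K}\;\mu\,\|w_{-\max(k)}\|_1. \tag{32}$$

When $R=m^{o(1)}$, the coefficient in (32) is $m^{-1/2+o(1)}$, and this exponent is optimal for every decoder. Indeed, if $x\ne0$ and $Ax=0$, then $x$ and $-x$ have the same measurements. The error for one of them is at least $\|x\|_2\ge n^{-1/2}\|x\|_1$.

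The corresponding statement for the Dantzig selector is as follows.

**Theorem 9.** *Let $A$ be as in Theorem 3 or Theorem 4, let $w\in\mathbb R^n$ be arbitrary, and let $\|A^{\mathsf T}z\|_\infty\le\varepsilon$. For $1\le k\le K$, every solution of $(P_2)$ satisfies*

$$\|\widehat w-w\|_2\le5\sqrt k\,\varepsilon+\frac{2\|w_{-\max(k)}\|_1}{\sqrt k}. \tag{33}$$

Our matrices are sampled at random. Every outcome has exactly the stated coherence, and (26) or (27) holds with probability tending to one as $m\to\infty$. We do not obtain a deterministic construction, and the conjecture on the Paley frame is not addressed. We also do not prove that the loss $e^{C\sqrt{\log m}}$ can be made polylogarithmic, or that Theorem 3 extends to real ETFs with $n/m\to\infty$.

## 5. The Proofs of the Theorems

The proofs rest on three facts.

**(A)** If $q\ge4$ is a power of $4$, then $\mathbb R^q$ contains $q/2+1$ mutually unbiased bases. These are the Kerdock bases [23].

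**(B)** Proposition 2 can be iterated as follows. Let $N_*$ be a power of $4$, let $2\le R\le N_*/2$, and put

$$\lambda=\sqrt{\log N_*\log R}.$$

Then $\lambda>0.9$, $R\le e^\lambda$ and $\log N_*\le e^\lambda$.

Let $q$ be the least power of $4$ with $q\ge8e^\lambda$, and put $d=q^2$. By (A), we can choose $R$ disjoint classes $\mathcal B_1,\dots,\mathcal B_R$ from one family of mutually unbiased bases of $\mathbb R^q$, each of size $\lfloor q/(2R)\rfloor\ge q/(4R)$.

A *random gate of type $(a,b)$* is a matrix $B\otimes B'$, with $B\in\mathcal B_a$ and $B'\in\mathcal B_b$ independent and uniform. By Proposition 1, it satisfies (14) with

$$\theta=\kappa/d\le1,\qquad\kappa=64R^2 .$$

Let $t\ge0$ be the largest integer such that $N_0=N_*/d^t\ge2R$. Then $N_0$ is a power of $4$ and $N_0<2Rd$. Put $N_i=N_0d^i$.

Suppose that $M_0,\dots,M_t$ are flat, of orders $N_0,\dots,N_t$, and that

$$M_i=\mathcal U_i^{\mathsf T}(M_{i-1}\otimes S)\mathcal V_i. \tag{34}$$

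Here $S$ is a fixed orthogonal matrix, and the pair $(\mathcal U_i,\mathcal V_i)$ is independent of $M_{i-1}$. Each of $\mathcal U_i$ and $\mathcal V_i$ is block diagonal with independent random gates as blocks. We claim that

$$\mathbb E\,\Gamma(M_t)\le e^{C\lambda},\qquad\text{where}\quad\Gamma(M)=\max_{1\le k\le N_*}\Big(\frac{N_*}k\Big)^{1/5}\|M\|_{(k)}^2. \tag{35}$$

To prove this, fix $1\le k\le N_*$ and set

$$\sigma=N_0(N_*/k)^{4/5},\qquad\tau_i=\sigma\kappa^i/N_i .$$

Then $\tau_i/\theta=\tau_{i-1}$. Also $\tau_0\ge1$, so $F_{\tau_0}(M_0)=0$ by (12). Proposition 2, applied conditionally on $M_{i-1}$, gives

$$\mathbb EF_{\tau_i}(M_i)\le\mathbb EF_{\tau_{i-1}}(M_{i-1})+C_0d^{3/4}\sigma^{-1/4}\kappa^{-i/4}\log^2N_* .$$

Since $\kappa\ge256$, we have $\sum_{i\ge1}\kappa^{-i/4}\le1$. Summing over $i$ and using (12),

$$\mathbb E\|M_t\|_{(k)}^2\le\big(C_0d^{3/4}\log^2N_*+2N_0\kappa^t\big)\Big(\frac k{N_*}\Big)^{1/5}. \tag{36}$$

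The quantities $d$, $N_0$ and $\log N_*$ are all at most $e^{C\lambda}$. Moreover $\log d\ge2\lambda$ and $\kappa\le R^8$, so

$$t\log\kappa\le\frac{\log N_*}{2\lambda}\cdot8\log R=4\lambda .$$

Thus the first factor in (36) is at most $e^{C\lambda}$.

Rounding $k$ up to a power of two shows that $\Gamma(M_t)$ is at most twice the sum of $(N_*/k)^{1/5}\|M_t\|_{(k)}^2$ over $k=1,2,4,\dots,N_*$. This sum has $O(\log N_*)$ terms, and (35) follows.

**(C)** The third fact is the usual passage from restricted isometry to recovery; compare [1, 6]. Suppose that $\delta_{2k}(A)\le1/10$ and $\|\widehat w\|_1\le\|w\|_1$. Put

$$g=\widehat w-w,\qquad g_0=g_{\max(k)},\qquad a=\|g_0\|_2,\qquad b=\|w_{-\max(k)}\|_1/\sqrt k .$$

If $\langle Ag_0,Ag\rangle\le\nu a$ for some $\nu\ge0$, then

$$\|g\|_2\le2.1\,\nu+2b. \tag{37}$$

To see this, let $J$ be the set of the $k$ largest entries of $w$. The inequality $\|w+g\|_1\le\|w\|_1$ gives $\|g_{J^c}\|_1\le\|g_J\|_1+2\sqrt k\,b$. Since $g_0$ contains the largest entries of $g$, it follows that

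$$\|g-g_0\|_1\le\|g_0\|_1+2\sqrt k\,b\le\sqrt k\,(a+2b). \tag{38}$$

Split $g-g_0$ into successive groups $g_1,g_2,\dots$ of $k$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|g_i\|_2\le\|g\|_1/\sqrt k\le2a+2b$. Using $|\langle Ag_0,Ag_i\rangle|\le\delta_{2k}\,a\|g_i\|_2$, we get

$$0.9\,a^2\le\|Ag_0\|_2^2\le\nu a+0.1\,a(2a+2b),$$

so $a\le(\nu+0.2b)/0.7$. Finally, (10) and (38) give

$$\|g\|_2^2\le2a^2+2ab\le2(a+b/2)^2,$$

and (37) follows.

*Proof of Theorem 3.* Use (B) with $N_*=n$ and $R=2$. Let $J_4$ be the $4\times4$ all-ones matrix, and let $M_0$ be the tensor power of $I_4-\frac12J_4$ of order $N_0$. It is symmetric and flat, and all its diagonal entries are $+N_0^{-1/2}$.

Let $S$ be the swap $S(u\otimes u')=u'\otimes u$ on $\mathbb R^q\otimes\mathbb R^q$. Define

$$M_i=\mathcal U_i^{\mathsf T}(M_{i-1}\otimes S)\,\mathcal U_i, \tag{39}$$

where the blocks $B_c\otimes B_c'$ of $\mathcal U_i$ are fresh independent gates of type $(1,2)$.

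We show by induction that $M_i$ is symmetric and flat, with diagonal entries $+N_i^{-1/2}$. Symmetry and orthogonality are immediate from (39). The entry of $M_i$ in row $(c,r,r')$ and column $(f,s,s')$ is

$$(M_{i-1})_{cf}\,\langle B_ce_r,B_f'e_{s'}\rangle\,\langle B_c'e_{r'},B_fe_s\rangle. \tag{40}$$

Each inner product pairs a vector from a basis in $\mathcal B_1$ with one from a basis in $\mathcal B_2$, so it equals $\pm q^{-1/2}$. The entry is therefore $\pm N_{i-1}^{-1/2}q^{-1}=\pm N_i^{-1/2}$. On the diagonal the two inner products coincide, so the sign is positive.

Put $H=M_t$. By (35) and Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$\|H\|_{(k)}\le e^{C\lambda}(k/n)^{1/10}\qquad(1\le k\le n). \tag{41}$$

The matrix $(I+H)/2$ is an orthogonal projection with trace $(n+\sqrt n)/2=m$. Hence there is $A\in\mathbb R^{m\times n}$ with

$$A^{\mathsf T}A=\frac{I+H}{1+n^{-1/2}} .$$

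Its columns are unit vectors and form a tight frame. The inner product of any two distinct columns is $\pm1/(\sqrt n+1)$, so $A$ is an ETF and attains (6).

Finally,

$$A^{\mathsf T}A-I=\frac{H-n^{-1/2}I}{1+n^{-1/2}},$$

so $\delta_k(A)\le\|H\|_{(k)}+n^{-1/2}\le2\|H\|_{(k)}$. Since $3\le m\le n\le2m$, (41) implies (26). □

*Proof of Theorem 4.* Use (B) with $N_*=m$. Since $N_0\ge2R$, fact (A) provides mutually unbiased bases $W_1^{(0)},\dots,W_R^{(0)}$ of $\mathbb R^{N_0}$. Define

$$W_a^{(i)}=(W_a^{(i-1)}\otimes I_d)\,\mathcal U_{i,a}, \tag{42}$$

where the blocks of $\mathcal U_{i,a}$ are fresh independent gates of type $(a,a)$. Each $W_a^{(i)}$ is orthogonal.

For $a\ne b$, the matrices $M_i^{ab}=(W_a^{(i)})^{\mathsf T}W_b^{(i)}$ satisfy

$$M_i^{ab}=\mathcal U_{i,a}^{\mathsf T}(M_{i-1}^{ab}\otimes I_d)\,\mathcal U_{i,b}.$$

Each block of $M_i^{ab}$ is an entry of $M_{i-1}^{ab}$ times a matrix $(B^{\mathsf T}\tilde B)\otimes(B'^{\mathsf T}\tilde B')$, with $B,B'\in\mathcal B_a$ and $\tilde B,\tilde B'\in\mathcal B_b$. Both tensor factors are flat, so every $M_i^{ab}$ is flat by induction. Thus the bases $W_a=W_a^{(t)}$ are mutually unbiased, and (35) applies to each pair.

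There are fewer than $R^2\le e^{2\lambda}$ pairs. By Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$\|W_a^{\mathsf T}W_b\|_{(k)}\le e^{C\lambda}(k/m)^{1/10}\qquad(a\ne b,\ 1\le k\le m).$$

For a $k$-sparse vector $x=(x_1,\dots,x_R)$ with $x_a\in\mathbb R^m$,

$$\big|\,\|Ax\|_2^2-\|x\|_2^2\big|\le\sum_{a\ne b}\|W_a^{\mathsf T}W_b\|_{(k)}\|x_a\|_2\|x_b\|_2\le R\,e^{C\lambda}(k/m)^{1/10}\|x\|_2^2 .$$

Since $R\le e^\lambda$, this proves (27). □

*Proof of Proposition 7.* Index the rows and columns of $H$ by $\mathbb F_2^{2j}$, so that $H_{rs}=(-1)^{r\cdot s}/q$. Let $V$ be a subspace of dimension $j$. Then $H\mathbf 1_{V^\perp}=\mathbf 1_V$, so the signals $(\mathbf 1_V,0)$ and $(0,\mathbf 1_{V^\perp})$ have the same measurements.

Their distance is $\sqrt{2q}$, so any estimate is at distance at least $\sqrt{q/2}$ from one of them. Both signals have $\|w_{-\max(1)}\|_1=q-1$, which gives (30).

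For $k=1$, condition (5) holds and the right side of (8) equals $2\sqrt2$. This is smaller than $\sqrt{q/2}$ when $q>16$. □

*Proof of Theorems 5, 8 and 9.* In each case $w$ is feasible, so $\|\widehat w\|_1\le\|w\|_1$ and (C) applies.

For $(P_1)$ we have $\|Ag\|_2\le2\varepsilon$ and $\|Ag_0\|_2\le\sqrt{1.1}\,a$. We may take $\nu=2\sqrt{1.1}\,\varepsilon$, and (37) gives (31).

For $(P_2)$ we have $\|A^{\mathsf T}Ag\|_\infty\le2\varepsilon$ and $\|g_0\|_1\le\sqrt k\,a$. We may take $\nu=2\sqrt k\,\varepsilon$, and (37) gives (33).

Theorem 5 is the case $w_{-\max(k)}=0$ of these two bounds.

To obtain (32), apply (31) with $\lfloor K\rfloor\ge K/2$ in place of $k$. The tail $\|w_{-\max(k)}\|_1$ does not increase with $k$, and $m^{-1/2}\le2\mu$ for both families of matrices. The resulting coefficient is at most

$$2\sqrt{2/K}\le6\sqrt{m/K}\,\mu. \qquad\square$$

## References

[1] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *The Annals of Statistics*, vol. 35, pp. 2313–2351, 2007.

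[2] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Transactions on Information Theory*, vol. 47, pp. 2845–2862, 2001.

[3] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, vol. 49, pp. 3320–3325, 2003.

[4] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, vol. 56, pp. 3516–3522, 2010.

[5] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, pp. 397–399, 1974.

[6] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathématique*, vol. 346, pp. 589–592, 2008.

[7] M. Fickus, D. G. Mixon, and J. C. Tremain, "Steiner equiangular tight frames," *Linear Algebra and its Applications*, vol. 436, pp. 1014–1027, 2012.

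[8] A. S. Bandeira, M. Fickus, D. G. Mixon, and P. Wong, "The road to deterministic matrices with the restricted isometry property," *Journal of Fourier Analysis and Applications*, vol. 19, pp. 1123–1149, 2013.

[9] A. S. Bandeira, D. G. Mixon, and J. Moreira, "A conditional construction of restricted isometries," *International Mathematics Research Notices*, vol. 2017, pp. 372–381, 2017.

[10] A. S. Bandeira, D. Dmitriev, K. Lucca, P. Nizić-Nikolac, and A. Rödder, "Randomstrasse101: open problems of 2025," arXiv:2603.29571, 2026.

[11] M. Fickus, J. Jasper, E. J. King, and D. G. Mixon, "Equiangular tight frames that contain regular simplices," *Linear Algebra and its Applications*, vol. 555, pp. 98–138, 2018.

[12] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Mathematical Journal*, vol. 159, pp. 145–185, 2011.

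[13] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[14] S. Wang and L. Su, "Recovery of high-dimensional sparse signals via $\ell_1$-minimization," *Journal of Applied Mathematics*, 2013.

[15] D. McNulty and S. Weigert, "Isolated Hadamard matrices from mutually unbiased product bases," *Journal of Mathematical Physics*, vol. 53, 122202, 2012.

[16] J.-M. Goethals and J. J. Seidel, "Strongly regular graphs derived from combinatorial designs," *Canadian Journal of Mathematics*, vol. 22, pp. 597–614, 1970.

[17] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proceedings of the 39th ACM Symposium on Theory of Computing*, pp. 615–620, 2007.

[18] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, vol. 61, pp. 1025–1045, 2008.

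[19] S. Wu, S. Yu, and K. Mølmer, "Entropic uncertainty relation for mutually unbiased bases," *Physical Review A*, vol. 79, 022104, 2009.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Chapters 6 and 11.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

[22] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Mathematics of the USSR-Izvestiya*, vol. 11, pp. 317–333, 1977.

[23] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proceedings of the London Mathematical Society*, vol. 75, pp. 436–480, 1997.
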